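# Optimal Scheduling of Energy Harvesting Devices in Federated Learning: Monotone or Arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling energy harvesting devices in federated learning is a Markov decision process whose state space grows exponentially with the number of devices. A common remedy is to exploit monotonicity: a device that transmits at one battery level should also transmit at every higher level. We determine exactly when this structure is guaranteed. It holds if bandwidth is unconstrained, or if two on-off devices share one resource block. In every other case, including three on-off devices and two devices with power control, the optimal policy can be arbitrary. Outside a boundary layer of four battery levels, every function of the battery vector is a value function, up to scaling and an affine term, and every set of battery vectors is the optimal transmit region of some system. The devices are independent and only one channel is random. Channel memory is not the cause. For three devices with i.i.d. channels and any discount factor, the stationary optimal policy can follow any prescribed on-off pattern as one battery fills. A three-slot example disproves two recently stated monotonicity theorems for this problem.

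## I. Introduction

Federated learning (FL) trains a shared model on data held by edge devices. Each round consumes device energy, so energy harvesting (EH) has been proposed to sustain long training runs [1], [2]. The server must then decide which devices spend their stored energy in each slot. Zhang, Cao, and Letaief [1] formulated this decision as a Markov decision process (MDP) that minimizes the expected number of missing updates under a bandwidth constraint.

Such MDPs are large, and much work has sought structure in their optimal policies. For one EH transmitter with concave rewards, the optimal power increases with the battery level [3]. For two interacting queues, Hajek [4] proved that switching curves are optimal. These results are obtained by propagating linear inequalities through the Bellman equation [5], and they are closely related to discrete convexity [6]. For many parallel queues sharing a server, exact results usually require symmetry, as in [7]. Structural results are also used to guide deep reinforcement learning [8].

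For any number of EH devices, [1] states that the cost-to-go is convex in the batteries (Lemma 1). It also states that the optimal power of a device is non-decreasing in its battery (Theorem 3) and non-increasing in its channel gain (Theorem 4). These statements are used to compress the policy, to prune value iteration, and to train a deep Q-network. However, the argument treats minimization over a discrete, bandwidth-constrained action set as preserving convexity. It also varies the power of one device while the others stay fixed. This leaves open what structure the optimal policy actually has.

Earlier negative results do not settle the question. Sayedana and Mahajan [9] found non-monotone optimal policies for one transmitter with a data queue and a delay cost, neither of which is present here. The relevant class of discretely concave functions is not closed under addition in three variables [6], but this only breaks one method of proof. The hardness results in [10], [11] let the number of queues or resources grow. Boldrin and Montrucchio [12] realized arbitrary smooth policies in growth models by choosing a state-dependent reward, whereas our reward does not depend on the batteries.

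We give a complete answer in terms of the numbers of devices, resource blocks, and power levels. We borrow the idea of random checks from reductions such as [11]. The parity effect behind our construction is a known consequence of non-unimodularity [13]. Our contributions are the following.

1) We prove a dichotomy. Monotonicity is guaranteed if bandwidth is unconstrained or if there are two on-off devices. In every other case, every function on the interior of the battery space is a value function, up to scaling and an affine term.

2) In all of the latter cases, every subset of the interior is an optimal transmit region. For on-off devices, we characterize exactly which decision rules can be uniquely optimal there.

3) For three devices with i.i.d. channels and a discounted objective, we show that the set of levels $k\ge2$ of its own battery at which a device transmits can be any prescribed set.

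4) We give a small example, computed exactly, that contradicts Theorems 3 and 4 of [1].

Section II describes the model, and Section III treats the monotone cases. Section IV contains the main theorems. Section V studies memoryless channels, Section VI gives the example, and Section VII concludes.

*Notations:* $[N]=\{1,\dots,N\}$. The $n$-th unit vector is $e_n$, the all-ones vector is $\mathbf 1$, and $|x|$ is the sum of the entries of $x$. Inequalities and minima of vectors are entrywise. Intervals of battery levels contain integers only.

## II. System Model

### A. Communication Model

There are $N$ devices, $R\in[N]$ resource blocks, and $\ell\ge1$ nonzero power levels. In each slot $t\in[T]$, the server chooses an action $a\in\{0,\dots,\ell\}^N$ with at most $R$ nonzero entries. Device $n$ spends $a_n$ energy units. The devices are *on-off* if $\ell=1$.

The channel state $h_{n,t}$ of device $n$ is a finite, time-homogeneous Markov chain, observed at the start of each slot. The chains are independent across devices. An update sent with $k$ units in state $h$ is delivered with probability $r_n(h,k)$. This probability is non-decreasing and concave in $k$, with $r_n(h,0)=0$.

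### B. Energy Harvesting Model

Each battery holds at most $C\ge1$ units. The battery vector obeys

$$b_{t+1}=\min\{b_t-a_t+u_t,\;C\mathbf 1\},\qquad a_t\le b_t .$$

The harvests $u_{n,t}$ are nonnegative integers. They are independent across devices and slots, and independent of the channels. Their law may depend on $t$.

### C. MDP Formulation

The server maximizes the expected number of delivered updates, which is equivalent to the objective of [1]. With $V_{T+1}=0$, the Bellman equation is

$$
\begin{aligned}
W_t(h,x)&=\mathbb E\big[V_{t+1}(h_{t+1},\min\{x+u_t,C\mathbf 1\})\mid h_t=h\big],\\
Q_t(h,b,a)&=\sum_{n}r_n(h_n,a_n)+W_t(h,b-a),\\
V_t(h,b)&=\max_a Q_t(h,b,a).
\end{aligned}\tag{1}
$$

A policy is *monotone* if, for every $n$, its power $a_n$ is non-decreasing in $b_n$ when the slot, the channels, and the other batteries are fixed. We call the type $(N,R,\ell)$ *regular* if $R=N$ or $(N,R,\ell)=(2,1,1)$.

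**Remark 1.** With on-off devices and i.i.d. harvests, this is the MDP of [1] when the quantized energy of a packet is the same in all channel states. Indeed, the packet error formula of [1] maps channel gains bijectively onto success probabilities in $(0,1)$. We allow different channel states to share a gain, and Remark 3 removes this difference. For $\ell\ge2$, we allow general concave success curves.

## III. The Monotone Cases

The positive half of the dichotomy follows from the classical methods of [3]–[6]. We include it to locate the boundary exactly.

**Theorem 1.** *In every system of regular type, $V_t(h,b)$ is concave in each $b_n$, and some optimal policy is monotone.*

*Proof:* See Appendix A. ∎

## IV. Arbitrary Value Functions and Policies

Throughout this section, the type is not regular. Thus $R<N$, and either $N\ge3$, or $N=2$ and $\ell\ge2$. Let $C\ge7$ and put

$$J=[2,C-2],\qquad I=[3,C-4],\qquad m=\lfloor C/2\rfloor,\qquad \eta=\frac1{\ell+6}.$$

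The idea is to give energy a fixed price, so that certain slots offer two equally good actions. A random channel then checks the choices made in those slots. We first describe these checks as a game and then realize the game with channels.

### A. Tests of the Battery Vector

Let $\mathcal D$ consist of the vectors $\pm e_n$ for $n\in[N]$ and $\pm(e_j-e_1)$ for $j\ge2$. If $N=2$, it also contains $\pm(e_1-2e_2)$.

A *test* is a finite rooted tree on which the scheduler plays against nature, starting from a position $x\in\mathbb Z^N$. It has three kinds of nodes.

- At a node $\mathrm{Step}(v)$ with $v\in\mathcal D$, the scheduler either adds $v$ to the position or declines. Play moves to the only child.
- At a *fork*, nature selects a child.
- A *leaf* carries a target in $J^N$. The scheduler wins if the position equals the target.

The vector $x$ *passes* if the scheduler has a strategy that wins against all choices of nature. It *passes safely* if some such strategy keeps the position in $J^N$. A test *certifies* a property if every $x\in\mathbb Z^N$ that passes has the property, and every $x\in J^N$ with the property passes safely.

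**Lemma 1.**

*(a) Some test with at most $7$ leaves and $O(NC)$ nodes certifies $x_1\equiv m \pmod 2$.*

*(b) For each $z\in I^N$, there is a test $\Theta_z$ that $z$ does not pass and that every other $x\in I^N$ passes safely. It has $O(NC)$ leaves and $O(N^2C^2)$ nodes.*

*Proof:* See Appendix B. ∎

### B. From Tests to Channels

We use success probabilities of the form $r(k)=\eta(2k+w(k))$ with $w(0)=0$. Here $2\eta$ is the price of energy, and $w$ is the *net reward*. For $k\ge1$, we use the following *profiles*:

$$w(k)=c+1-k\quad\text{(profile }c\in\{-1,0,2,3,4\}),\qquad w(k)=\min\{k,4-k\}\quad\text{(profile }\star).$$

Each profile gives an increasing concave function $r$ with values in $[0,1)$. The net reward of an action is the sum of the net rewards of the devices.

**Lemma 2.** *Let $\Theta_1,\dots,\Theta_M$ be tests with $S$ nodes in total and at most $\Lambda$ leaves each. There are functions $\rho_i:[0,C]^N\to[0,\infty)$ with*

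$$\rho_i(x)=0\ \text{ if $x$ passes $\Theta_i$ safely},\qquad \rho_i(x)\ge\eta/\Lambda\ \text{ if $x$ does not pass $\Theta_i$},$$

*such that the following holds. Choose any probability vector $(p_i)$, and any profiles for slot $1$, with net reward $w_1(a)$. Then there are a system, an initial channel state $h$, and a constant $K$ such that, for all $b$ and all feasible $a$,*

$$Q_1(h,b,a)=K+2\eta|b|+\eta\, w_1(a)-\sum_{i}p_i\,\rho_i(b-a).\tag{2}$$

*In this system, every device harvests one unit every $2N$ slots, only the channel of device $1$ is random, and $T=O(NS+N^2CM\Lambda)$.*

*Proof:* See Appendix C. ∎

### C. Main Results

**Theorem 2.** *For every non-regular type and every $C\ge7$, there is $\varepsilon>0$ with the following property. For every function $g:I^N\to[0,1]$, there are a system, a channel state $h$, and a constant $K$ such that*

$$V_1(h,b)=K+2\eta|b|-\varepsilon\, g(b)\qquad\text{for all } b\in I^N .\tag{3}$$

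*Only one channel is random, $T=O(N^3C^{N+2})$, and $1/\varepsilon=O(\ell NC^{N+1})$.*

*Proof:* Take the tests $\Theta_z$ of Lemma 1(b) for all $z\in I^N$. Add one test that every $x\in J^N$ passes safely: it has $C$ copies of each of $\mathrm{Step}(\pm e_n)$ and the target $m\mathbf 1$. Apply Lemma 2, where $\Lambda\ge2$ bounds the numbers of leaves. Set

$$\varepsilon=\frac{\eta}{\Lambda\,(C-6)^N},\qquad p_z=\frac{\varepsilon\, g(z)}{\rho_z(z)} .$$

Since $\rho_z(z)\ge\eta/\Lambda$ and $I^N$ has $(C-6)^N$ elements, the $p_z$ sum to at most one. Give the remaining probability to the extra test. For $x\in I^N$, only the test $\Theta_x$ contributes to the sum in (2), so

$$\sum_i p_i\,\rho_i(x)=\varepsilon\, g(x)\qquad(x\in I^N).\tag{4}$$

Give every device profile $-1$ in slot $1$. Every $a\ne0$ then has $w_1(a)\le-1$, and hence $Q_1(h,b,a)\le K+2\eta|b|-\eta$. Since $\varepsilon<\eta$, the action $a=0$ is optimal on $I^N$, which gives (3). The size bounds follow from the two lemmas. ∎

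The next theorem describes the optimal decisions themselves.

**Theorem 3.** *Fix a non-regular type and $C\ge8$, and let $\mathcal B=[4,C-4]^N$.*

*(a) For every $X\subseteq\mathcal B$, there is a system whose unique optimal first action is $e_1$ for $b\in X$ and $0$ for $b\in\mathcal B\setminus X$.*

*(b) Let $\ell=1$. A rule $b\mapsto a(b)$ on $\mathcal B$ is uniquely optimal at some slot and channel state of some system if and only if there is a function $g$ on $I^N$ such that $a(b)$ is the unique minimizer of $g(b-a)$ for every $b\in\mathcal B$.*

*(c) There is a system with $T=O(N^2C)$ in which, for $b\in I^N$, the optimal first action is $0$ if $b_1\equiv m\pmod 2$ and $e_1$ otherwise. Every other first action loses at least $\eta/7$.*

*Proof:* (a) Put $g(x)=1/2$ when $x_1=3$. For $b\in I^N$ with $b_1\ge4$, let $g(b)-g(b-e_1)$ equal $1/(2C)$ if $b\in X$, and $-1/(2C)$ otherwise. Then $0\le g\le1$. Use the system of Theorem 2, but give device $1$ profile $0$ in slot $1$. The actions $0$ and $e_1$ have net reward zero, and all others have net reward at most $-1$. By (2), (4), and $\varepsilon<\eta$, only these two actions can be optimal. They are ranked by comparing $g(b)$ with $g(b-e_1)$.

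(b) Given $g$, rescale it into $[0,1]$ and give all devices profile $0$ in slot $1$. Then $w_1\equiv0$, and (2) and (4) give the rule. Conversely, let $r$ be the vector of current success probabilities in any system. By (1), $Q_t(h,b,a)=r^{\mathsf T}b-g(b-a)$ with $g(x)=r^{\mathsf T}x-W_t(h,x)$.

(c) Apply Lemma 2 to the single test of Lemma 1(a), with slot $1$ as in part (a). Both $b$ and $b-e_1$ lie in $J^N$. One of them passes safely and the other does not pass. The claim follows from (2) with $\Lambda=7$. ∎

**Remark 2.** These theorems have four consequences.

- Let $\mu\neq0$ be a function on $I^N$ that is orthogonal to all affine functions. Taking $g$ to be the indicator of $\{\mu>0\}$ gives $\sum_b\mu(b)V_1(h,b)<0$. Hence no inequality $\sum_b\mu(b)V_1(h,b)\ge0$ holds for all systems. This rules out concavity, submodularity, supermodularity, and multimodularity at once.
- Thresholds describe a monotone transmit region with $O((C+1)^{N-1}\log C)$ bits. By Theorem 3(a), an exact encoding that is valid for all systems needs at least $(C-7)^N$ bits.
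- Theorem 3(b) says that an optimal rule need only rank the post-decision battery vectors consistently. The Bellman equation imposes nothing else in the interior.
- In Theorem 3(c), a monotone rule errs at $b$ or at $b+e_1$ whenever both lie in $I^N$ and $b_1\not\equiv m$. For on-off devices, each error costs at least $1/49$ of an update, whatever the battery size.

**Remark 3.** The construction fits the conventions of [1]. Appendix C applies unchanged if each device harvests the constant amount $1/(2N)$ in every slot. This is an i.i.d. harvest on a finer battery grid. Moreover, the $Q$-values are continuous in the parameters, so uniquely optimal decisions survive small perturbations. We may therefore assume in Theorem 3(a) and (b) that distinct channel states have distinct gains and that all channel transition probabilities are positive.

## V. Memoryless Channels

The channels in Section IV have long memory. One might expect monotonicity to return when the channels are i.i.d. and the problem is stationary. We therefore consider an infinite horizon with discount factor $\gamma$.

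**Theorem 4.** *Let $(N,R,\ell)=(3,1,1)$, $\gamma\in(0,1)$, $C\ge2$, and $X\subseteq[2,C]$. There are mutually independent i.i.d. channels with $1$, $C+1$, and $2$ states, a channel state $h$ of positive probability, and $\nu>0$ such that the following holds.*

*If the harvests are i.i.d. with $\mathbb P(u_{n,t}>0)\le\nu$, then the unique optimal action at channel state $h$ and battery vector $(k,1,1)$ schedules device $1$ for $k\in X$, and device $3$ for $k\in[2,C]\setminus X$.*

*Proof:* See Appendix D. ∎

**Remark 4.** For example, device $1$ can have a constant channel and, at these states, transmit exactly when its battery level is prime. Channels that are i.i.d. satisfy the stochastic monotonicity assumption of [1], so that assumption does not restore the structure.

## VI. A Numerical Example

This example uses the finite-horizon objective of [1]. Let $(N,R,\ell)=(3,1,1)$, $C=2$, and $T=3$, with no harvest. All values are in percent. The success probability of device $1$ is $45$. Those of devices $2$ and $3$ are independent and i.i.d., with $Y$ uniform on $\{15,45,75\}$ and $Z$ uniform on $\{76,87,95\}$.

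The expected reward of the last slot is $86$ if device $3$ is charged. Otherwise it is $55$ if both other devices are charged, and $45$ if exactly one is. The values of the last two slots follow.

| Battery vector | Formula | Value |
|---|---|---|
| $(1,1,0)$ | $\mathbb E\max\{90,Y+45\}$ | $100$ |
| $(2,1,0)$ | $\mathbb E\max\{100,Y+45\}$ | $320/3$ |
| $(0,1,1)$ | $\mathbb E\max\{Y+86,Z+45\}$ | $1279/9$ |
| $(1,0,1)$, $(2,0,1)$ | $\mathbb E\max\{131,Z+45\}$ | $403/3$ |
| $(1,1,1)$, $(2,1,1)$ | $\mathbb E\max\{131,Y+86,Z+55\}$ | $443/3$ |

If the first slot has success probabilities $(45,15,87)$, its $Q$-values are as follows.

| Battery vector | Idle | Device 1 | Device 2 | Device 3 |
|---|---|---|---|---|
| $(1,1,1)$ | $443/3$ | $\mathbf{1684/9}$ | $448/3$ | $1683/9$ |
| $(2,1,1)$ | $443/3$ | $578/3$ | $448/3$ | $\mathbf{581/3}$ |

Device $1$ transmits when it holds one unit and is silent when it holds two. This contradicts Theorem 3 of [1].

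At $(1,1,1)$, raising the current success probability of device $3$ to $95$ raises its $Q$-value to $195$, so it starts to transmit. This contradicts Theorem 4 of [1]. By continuity, both conclusions persist for small positive harvest rates.

## VII. Conclusion

Monotonicity of optimal EH scheduling is guaranteed exactly when bandwidth is unconstrained or there are two on-off devices. In every other case, value functions and transmit regions can be arbitrary on the interior of the battery space. Even i.i.d. channels allow arbitrary dependence on a device's own battery. Monotone policies should therefore be treated as approximations whose error must be bounded.

Our results concern exact optimality. The margins in Theorems 2 and 4 shrink as $C$ grows, and we do not claim that monotone policies perform poorly on typical channels. Whether Theorem 2 holds on the whole interior with i.i.d. channels remains open.

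## Appendix

### A. Proof of Theorem 1

If $R=N$, the problem separates across devices, so let $N=1$. If $V_{t+1}(h,\cdot)$ is non-decreasing and concave for every $h$, then so is $W_t(h,\cdot)$. The same holds for $V_t(h,\cdot)$, which is a supremal convolution of concave sequences. The function $r(h,a)+W_t(h,b-a)$ has increasing differences in $(a,b)$. Its largest maximizer is therefore non-decreasing in $b$.

Now let the type be $(2,1,1)$. Let $\mathcal C$ be the set of non-decreasing functions $f$ on $[0,C]^2$ that satisfy

$$f(x+e_1+e_2)+f(x)\le f(x+e_1)+f(x+e_2),\tag{5}$$

$$f(x+2e_i)+f(x+e_j)\le f(x+e_i)+f(x+e_i+e_j),\qquad\{i,j\}=\{1,2\},\tag{6}$$

whenever all arguments lie in the box. Adding two of these inequalities gives concavity along each of $e_1$, $e_2$, and $e_1-e_2$.

We use two facts from [6, Ch. 6].

- By the local exchange theorem, a function on a box in $\mathbb Z^2$ is M$^\natural$-concave if and only if it satisfies (5), (6), and these three concavity conditions.
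- M$^\natural$-concavity is preserved by supremal convolution and by restriction to a box.

A linear function on $\{0,e_1,e_2\}$ is M$^\natural$-concave. Hence $W_t(h,\cdot)\in\mathcal C$ implies $V_t(h,\cdot)\in\mathcal C$.

The set $\mathcal C$ is closed under averaging, since its conditions are linear. It is also closed under $f\mapsto f(\min\{\cdot+e_1,C\mathbf 1\})$. Indeed, at the upper edge, (5) becomes an equality, (6) with $i=1$ becomes monotonicity, and (6) with $i=2$ becomes concavity along $e_2$. The same holds for the second coordinate, and iteration covers all harvests. Backward induction gives $V_t(h,\cdot),W_t(h,\cdot)\in\mathcal C$.

By concavity, the advantage of scheduling device $i$ over idling is non-decreasing in $b_i$. By (6), so is its advantage over scheduling the other device. Breaking ties in a fixed order gives a monotone optimal policy. ∎

### B. Proof of Lemma 1

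We write tests as programs. The instruction $\mathrm{Slide}(v)$ consists of $C$ copies of $\mathrm{Step}(v)$ followed by $C$ copies of $\mathrm{Step}(-v)$. It changes the position only by multiples of $v$. It can join any two points of $J^N$ that differ by such a multiple without leaving $J^N$.

The instruction "check $P$" is a fork. One branch is a test certifying $P$, and the other is the rest of the program. A check at the end of a program is just the certifying test. A winning strategy must thus satisfy $P$ at every check. All congruences are modulo $2$.

*Step 1: linear conditions.* Let $[\alpha,\beta]\subseteq J$. To certify $x_i\in[\alpha,\beta]$, use $\beta-\alpha$ copies of $\mathrm{Step}(-e_i)$, then $\mathrm{Slide}(e_n)$ for all $n\ne i$, with target $\alpha\mathbf 1$.

For $N\ge3$, to certify $x_1+x_3=2m$, use $\mathrm{Slide}(e_3-e_1)$, then $\mathrm{Slide}(e_n)$ for all $n\notin\{1,3\}$, with target $m\mathbf 1$. Each of these tests has one leaf and $O(NC)$ nodes.

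*Step 2: parity.* For $N\ge3$, the following program certifies $x_2\equiv m$.

1. $\mathrm{Slide}(e_3)$.
2. Repeat twice: $\mathrm{Slide}(e_1)$; check $x_1+x_3=2m$; $\mathrm{Slide}(e_1-e_2)$; check $x_1=m$.
3. Check $x_2=m$.

Let $s=x_3-m$ after line 1. In each repetition, the checks force the second slide to move $x_1$ from $m-s$ to $m$. It therefore lowers $x_2$ by exactly $s$. So a vector that passes has $x_2=m+2s$.

Conversely, let $x\in J^N$ and $x_2=m+2s$. The absolute value of $s$ is at most $(m-1)/2\le m-2$, so $m\pm s\in J$. The moves just described are then safe.

For $N=2$, use instead: $\mathrm{Slide}(e_1)$; $\mathrm{Slide}(e_1-2e_2)$; check $x_2=m$. The parity of $x_2$ cannot change. If $x\in J^N$ and $x_2=m+2s$, move $x_1$ to $m$ and then add $s(e_1-2e_2)$. This is safe.

In both cases, the following program certifies $x_1\equiv m$:

$$\mathrm{Slide}(e_2);\ \text{check }x_2=m;\ \mathrm{Slide}(e_2-e_1);\ \text{check }x_1=m;\ \text{check }x_2\equiv m .$$

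Its first two checks force the initial value of $x_1$ to be moved into $x_2$. It has at most $7$ leaves, which proves (a).

*Step 3: one forbidden level.* Let $\alpha,\alpha+1\in J$. We certify $x_i\ne\alpha$. Put $j=1$ if $i\ge2$, and $j=2$ if $i=1$. Define

$$\mathrm{Add}:\quad \mathrm{Step}(e_i-e_j);\ \text{check }x_j\in[m,m+1];\ \mathrm{Step}(e_j);\ \text{check }x_j\equiv m .$$

If $x_j=m$, both steps must be declined. If $x_j=m+2$, both must be taken. So when $x_j=m+2s$ with $s\in\{0,1\}$, $\mathrm{Add}$ increases $x_i$ by $s$ and restores $x_j$. Note that $m+2\in J$. The test is as follows.

1. $\mathrm{Slide}(e_j)$; check $x_j\in[m,m+2]$; check $x_j\equiv m$.
2. Repeat $C$ times: $\mathrm{Add}$; $\mathrm{Step}(-e_i)$.
3. $\mathrm{Add}$; $\mathrm{Add}$; check $x_i=\alpha+1$.

Line 1 makes the scheduler commit to $s$. If $s=0$, then $x_i$ never increases, so its initial value is at least $\alpha+1$. If $s=1$, then no repetition of line 2 decreases $x_i$, and line 3 adds two. The initial value is then at most $\alpha-1$.

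Conversely, let $x\in J^N$. If $x_i>\alpha$, choose $s=0$ and descend to $\alpha+1$. If $x_i<\alpha$, choose $s=1$ and take $\mathrm{Step}(-e_i)$ exactly when $x_i=\alpha$. Line 2 then ends with $x_i=\alpha-1$. Both strategies win safely. The test has $O(C)$ leaves and $O(NC^2)$ nodes.

*Step 4: one forbidden vector.* The test $\Theta_z$ runs the following for $j=2,\dots,N$:

$$\mathrm{Step}(e_j);\ \text{check }x_j\ne z_j+1;\ \mathrm{Step}(e_j-e_1);\ \text{check }x_j\ne z_j+1 .$$

It then checks $x_1\ne z_1$. Step 3 supplies all these checks because $z\in I^N$.

From $x=z$, every step must be declined, and the last check fails.

Now let $x\in I^N$ with $x\ne z$. Take $\mathrm{Step}(e_j)$ exactly when $x_j=z_j+1$. Take $\mathrm{Step}(e_j-e_1)$ exactly when $x_1=z_1$ and $x_j\ne z_j$. All intermediate checks succeed. A step of the second kind is taken once if initially $x_1=z_1$, and never otherwise. Hence the last check succeeds too. No coordinate rises by more than two or falls by more than one, so the position stays in $J^N$. This proves (b). ∎

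### C. Proof of Lemma 2

Call an action *best* in a slot if it maximizes the net reward subject to the bandwidth constraint alone. Let $w_t^*$ be this maximum in slot $t$.

*Step 1: two kinds of slots.* In a *solo slot* for device $n$, all other devices have profile $-1$. If device $n$ has profile $-1$, $0$, or $3$, the set of best actions is $\{0\}$, $\{0,e_n\}$, or $\{e_n\}$, respectively.

In a *duel slot* for $j\ge2$, a fixed set of $R-1$ devices outside $\{1,j\}$ has profile $4$. Such a set exists because $R<N$. Device $j$ has profile $d$, device $1$ has profile $c$, and the remaining devices have profile $-1$. A best action spends one unit at each device of profile $4$, and uses the last block as follows.

| | $c=-1$ | $c=2$ | $c=3$ |
|---|---|---|---|
| $d=2$ | $e_j$ | $e_1$ or $e_j$ | $e_1$ |
| $d=0$ | $0$ or $e_j$ | $e_1$ | $e_1$ |
| $d=\star$ (for $N=2$) | $2e_2$ | $e_1$ or $2e_2$ | $e_1$ |

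*Step 2: frames.* Just before each leaf with target $y$, insert $y_n-2$ nodes $\mathrm{Drain}(n)$ for every $n$. Such a node subtracts $e_n$ without choice. Winning now means ending at $2\cdot\mathbf 1$.

List the Step and Drain nodes of all tests so that ancestors precede descendants. Give each node its own *frame* of $4N$ consecutive slots, in this order. A frame will be either *inactive* or *active*, and only the profiles of device $1$ depend on which.

Write $\mathsf S(c\to c')$ for a solo slot of device $1$ with profile $c$ if the frame is inactive and $c'$ if it is active. Define the duel slot $\mathsf D_j^d(c\to c')$ likewise. Each frame begins with the following slots, where $j\ge2$.

| Node | Slots |
|---|---|
| $\mathrm{Step}(e_1)$ | $\mathsf S(3\to0)$ |
| $\mathrm{Step}(-e_1)$ | $\mathsf S(-1\to0)$ |
| $\mathrm{Step}(e_1-e_j)$ | $\mathsf D_j^2(3\to2)$ |
| $\mathrm{Step}(e_j-e_1)$ | $\mathsf D_j^2(-1\to2)$ |
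| $\mathrm{Step}(e_1-2e_2)$ | $\mathsf D_2^\star(3\to2)$ |
| $\mathrm{Step}(2e_2-e_1)$ | $\mathsf D_2^\star(-1\to2)$ |
| $\mathrm{Step}(e_j)$ | $\mathsf D_j^0(3\to-1)$, $\mathsf D_j^2(-1\to3)$ |
| $\mathrm{Step}(-e_j)$ | $\mathsf D_j^0(3\to-1)$, $\mathsf S(-1\to3)$ |
| $\mathrm{Drain}(1)$ | $\mathsf S(-1\to3)$ |
| $\mathrm{Drain}(j)$ | $\mathsf D_j^2(3\to-1)$, $\mathsf S(-1\to3)$ |

In an inactive frame, these slots have unique best actions, which use at most two units per device. Append at most $2N$ solo slots of profile $3$ to bring this total to exactly two for every device. In the remaining slots, all profiles are $-1$. By the two tables, the best actions of a frame consume

$$
\begin{cases}
2\cdot\mathbf 1 & \text{if the frame is inactive},\\
2\cdot\mathbf 1\ \text{ or }\ 2\cdot\mathbf 1-v & \text{for an active }\mathrm{Step}(v),\text{ at the scheduler's choice},\\
2\cdot\mathbf 1+e_n & \text{for an active }\mathrm{Drain}(n).
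\end{cases}\tag{7}
$$

Place one more frame at the beginning. Its first slot has the prescribed profiles. Its other slots are solo slots whose unique best actions consume $2\cdot\mathbf 1$ in total. Let $F$ be the number of frames. After the last frame, append $2N$ solo slots of profile $3$, two for each device. Thus $T=4NF+2N$, which satisfies the stated bound.

*Step 3: the random channel.* After slot $1$, nature selects test $i$ with probability $p_i$. It follows a path in that test, resolving forks so that all leaves are equally likely.

For $t\ge2$, the channel state of device $1$ records $t$, $i$, and the first Step or Drain node on the path whose frame has not ended, if there is one. A frame is active when it belongs to the recorded node. The next node is drawn only when the active frame ends. This defines a finite Markov chain that reveals each fork after the steps preceding it. The channel state of every other device is $t$.

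*Step 4: the loss.* Let $x=b-a$ be the battery vector after the first transmission. Let $\xi$ be the integer vector of energy spent in slots $2,\dots,T$. Each frame supplies two units per device, and less than one usable unit arrives after the last frame. Hence $\xi\le x+2F\mathbf 1$.

The sum of the success probabilities in slots $2,\dots,T$ equals

$$2\eta(|x|+2NF)+\eta\sum_{t\ge2}w_t^*-\mathcal L,$$

where

$$\mathcal L=2\eta\,\big|x+2F\mathbf 1-\xi\big|+\eta\sum_{t\ge2}\big(w_t^*-w_t(a_t)\big).$$

The loss $\mathcal L$ is a nonnegative integer multiple of $\eta$. It vanishes exactly when all actions are best and $\xi=x+2F\mathbf 1$.

Let $\rho_i(x)$ be the minimum expected loss given that test $i$ is selected. It depends neither on $(p_i)$ nor on the profiles in slot $1$. The selected test is observed in slot $2$, and $\mathbb E\sum_{t\ge2}w_t^*$ depends neither on $x$ nor on the policy. This proves (2).

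*Step 5: bounds on $\rho_i$.* Suppose that a deterministic policy has zero loss on every path of test $i$. By (7), its choices in the active frames define a strategy for the test, and each choice uses only the path so far.

Let $x'$ be the final position of this strategy, after the drains. Summing (7) and adding the last $2N$ slots gives

$$\xi=2F\mathbf 1-(x'-x)+2\cdot\mathbf 1 .$$

Zero loss therefore implies $x'=2\cdot\mathbf 1$ on every path, so $x$ passes. Consequently, if $x$ does not pass, every deterministic policy loses at least $\eta$ on some path. That path has probability at least $1/\Lambda$. Deterministic policies attain the optimum, so $\rho_i(x)\ge\eta/\Lambda$.

Conversely, suppose that $x$ passes safely. Play the best actions that correspond to a safe winning strategy. Let a frame move the position from $y\in J^N$ to $y'\in J^N$. Two units per device arrive during the frame, so the energy balance stays between $y'-2\cdot\mathbf 1\ge0$ and $y+2\cdot\mathbf 1\le C\mathbf 1$. Thus all actions are feasible, nothing overflows, and the battery vector equals the position at the end of each frame. The last $2N$ slots spend the remaining $2\cdot\mathbf 1$. Hence $\rho_i(x)=0$. ∎

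### D. Proof of Theorem 4

The discounted $Q$-values of a finite MDP are continuous in its parameters. It therefore suffices to prove the claim with no harvest.

*Step 1: reduction to three recursions.* Let the success probabilities be

$$\tfrac12,\qquad \tfrac12+\sigma Y,\qquad \tfrac12+\sigma\delta Z .$$

The independent finite random variables $Y,Z$ are chosen first, then $\delta>0$, and finally $\sigma>0$.

For $\sigma=0$, idling is strictly suboptimal whenever $b\ne0$. This remains true for small $\sigma$. All packets are then sent in the first $|b|$ slots. So the value of $b$, before the channels are seen, is

$$\frac{1-\gamma^{|b|}}{2(1-\gamma)}+\sigma U(b),$$

where $U$ is the optimal value for the rewards $0,Y,\delta Z$ with idling forbidden.

Write $U(k,0,1)=\delta\alpha_k$, $U(k,1,0)=\beta_k$, and $U(k,1,1)=v_k$. Then

$$\alpha_0=\mathbb EZ,\quad \alpha_{k+1}=\mathbb E\max\{Z,\gamma\alpha_k\},\qquad \beta_0=\mathbb EY,\quad \beta_{k+1}=\mathbb E\max\{Y,\gamma\beta_k\},\tag{8}$$

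$$v_k=\mathbb E\max\{\gamma v_{k-1},\;Y+\gamma\delta\alpha_k,\;\delta Z+\gamma\beta_k\}.\tag{9}$$

The terms in (9) correspond to devices $1$, $2$, and $3$. The first is absent for $k=0$. We will place an atom of $Y$ at each threshold $\gamma\beta_k$, and use its mass to control the decision at level $k+1$.

*Step 2: the law of $Z$.* Put

$$D=C-1,\qquad \tau=\frac{1+\gamma}2,\qquad \kappa=\frac{\gamma(1-\gamma)}8,\qquad \omega=\kappa^{D}.$$

Let $Z=\gamma\tau$ with probability $\omega$, and $Z=1$ otherwise. Then $\alpha_0-\tau\ge(1-\gamma)/4$. By induction, $\alpha_0\le\alpha_k\le1$ and $\alpha_{k+1}=1-\omega+\omega\gamma\alpha_k$. Hence

$$\alpha_{k+1}-\alpha_k=(\omega\gamma)^k\Delta,\qquad \Delta=\omega\gamma(\alpha_0-\tau)\ge2\kappa\omega .\tag{10}$$

*Step 3: the masses of $Y$.* Let $q_1=1/4$ and $\tau_0=(1+3\gamma)\alpha_0/4$, so that $\tau_0<\tau$. Given numbers $\tau_1,\dots,\tau_D$, define $p_k$ and $q_{k+1}=q_k+p_k$ successively by

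$$\tau_k=q_k\,\mathbb E\max\{Z,\gamma\tau_{k-1}\}+p_k\,\alpha_{k+1}+(1-q_k-p_k)\,\gamma\alpha_k .\tag{11}$$

The coefficient of $p_k$ is $\alpha_{k+1}-\gamma\alpha_k\in(0,1]$. The solution is therefore unique and continuous in $(\tau_1,\dots,\tau_D)$.

First take $\tau_1=\dots=\tau_D=\tau$. We claim that all $p_k$ are positive and that $q_{D+1}<1$. The expectation in (11) now equals $\alpha_0$, so

$$p_k=\frac{G_k}{\alpha_{k+1}-\gamma\alpha_k},\qquad G_k=\tau-q_k\alpha_0-(1-q_k)\gamma\alpha_k .$$

We have $G_1\ge(1-\gamma)/4\ge2\kappa$. If $G_1,\dots,G_k$ are positive, then $p_k\ge G_k$ and $q_{k+1}>0$. By (10) and (11),

$$G_{k+1}=p_k(\alpha_{k+1}-\alpha_0)-(1-q_{k+1})\gamma(\alpha_{k+1}-\alpha_k)\ge\Delta\,(G_k-\omega^k).$$

Since $\omega\le\kappa^k$ for $k\le D$, induction gives $G_k\ge2\kappa^k\omega^{k-1}>0$.

Equation (11) also gives $\tau\ge\gamma\alpha_k+q_{k+1}(\alpha_0-\gamma\alpha_k)$. As $\gamma\alpha_k<\tau<\alpha_0$, this implies $q_{k+1}<1$. The claim follows.

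Now move each $\tau_k$ slightly, so that

$$\tau_k>\tau\ \text{ if }k+1\in X,\qquad \tau_k<\tau\ \text{ otherwise}.\tag{12}$$

By continuity, we retain $p_k>0$, $q_{D+1}<1$, and $0<\tau_k<\alpha_0$.

*Step 4: the values of $Y$.* Define

$$\beta_0=0,\qquad \beta_1=\tfrac14,\qquad \beta_{k+1}=\beta_k+\gamma q_k(\beta_k-\beta_{k-1})\quad(1\le k\le D).$$

The numbers $\theta_k=\gamma\beta_k$ increase strictly from $\theta_0=0$. Let $Y=-1$ with probability $1/4$, and $Y=\theta_k$ with probability $p_k$ for $1\le k\le D$. With the remaining probability $1-q_{D+1}$, let

$$Y=\theta_D+\frac{\beta_{D+1}-\theta_D}{1-q_{D+1}}>\theta_D .$$

We verify that these $\beta_k$ satisfy (8). The function $\phi(\theta)=\mathbb E\max\{Y,\theta\}$ has $\phi(\theta_D)=\beta_{D+1}$, and its slope on $(\theta_{k-1},\theta_k)$ is $q_k$. Downward induction gives $\phi(\theta_k)=\beta_{k+1}$ for $0\le k\le D$. Finally, $\mathbb EY=\phi(-1)=\phi(0)-1/4=0$.

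*Step 5: the optimal decisions.* Choose $\delta<1$ smaller than every nonzero distance between a value of $Y$ and one of $\theta_0,\dots,\theta_D$. We show by induction that

$$v_k=\beta_{k+1}+\delta\tau_k\qquad(0\le k\le D).\tag{13}$$

For $k=0$, device $3$ is chosen when $Y=-1$, and device $2$ is chosen otherwise. Thus $v_0=\beta_1+\delta(\alpha_0/4+3\gamma\alpha_0/4)$, as required.

For $k\ge1$, the induction hypothesis turns the three terms of (9) into

$$\theta_k+\delta\gamma\tau_{k-1},\qquad Y+\delta\gamma\alpha_k,\qquad \theta_k+\delta Z .\tag{14}$$

All coefficients of $\delta$ lie in $[0,1]$. By the choice of $\delta$, the largest term equals $\max\{Y,\theta_k\}$ plus $\delta$ times

$$
\begin{cases}
\max\{Z,\gamma\tau_{k-1}\} & \text{if }Y<\theta_k,\\
\max\{Z,\gamma\alpha_k\} & \text{if }Y=\theta_k,\\
\gamma\alpha_k & \text{if }Y>\theta_k.
\end{cases}
$$

The middle case uses $\tau_{k-1}<\alpha_k$. The three events have probabilities $q_k$, $p_k$, and $1-q_k-p_k$, and they are independent of $Z$. Taking expectations and using (11) proves (13).

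Let $h$ be the channel state with $Y=-1$ and $Z=\gamma\tau$. For $2\le k\le C$, the three actions at $(k,1,1)$ are ranked by (14), with $\theta_C=\gamma\beta_C$. The second term is negative and the other two are positive. The first minus the third equals $\delta\gamma(\tau_{k-1}-\tau)$. By (12), device $1$ is uniquely optimal if $k\in X$, and device $3$ is uniquely optimal otherwise. ∎
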